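# Stability Suffices, up to a Logarithm, for Symmetric Binary Exponential Families of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schweinberger (2011) showed that a discrete exponential family distribution on $N$ variables is near-degenerate when the range of its log probabilities grows faster than $N$. We prove a converse, up to one logarithmic factor, for binary variables and interactions of bounded order. Suppose that the distribution is invariant under a permutation group whose orbits have size of order $N$, and that the range is at most $cN/\log N$ for a small constant $c$. Then a logarithmic Sobolev inequality holds with a constant independent of $N$, and the Gibbs sampler mixes in $O(N\log N)$ steps from every starting point. Conversely, such an inequality forces the range to be $O(N)$. No bound on the change statistics, the Hessian, or the dependence graph is assumed, and neither symmetry nor bounded order can be dropped. For stable statistics of this kind, we also prove that maximum likelihood estimators are consistent and asymptotically normal, provided the density parameter is bounded, the other parameters are $o(1/\log N)$, and the information grows faster than $\log^2N$. Whether the logarithm can be removed remains open.

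Key words: exponential families, social networks, Markov chain Monte Carlo, logarithmic Sobolev inequality, Grothendieck inequality.

## 1 Introduction

Exponential families for dependent data, such as exponential family random graph models (ERGMs), are useful only where the distribution is non-degenerate and can be simulated. Schweinberger (2011) asked why this effective parameter space is tiny for some sufficient statistics and large for others. Following Ruelle (1969), he compared the range $S_N$ of the log probabilities with the number $N$ of variables. A distribution is stable if $S_N=O(N)$ and unstable if $S_N/N\to\infty$. Unstable distributions are excessively sensitive and near-degenerate, a finding that Kaplan et al. (2020) carried over to general finite models.

This diagnostic is a single number, but it serves only to reject models. The question addressed here is whether it can also certify them.

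Existing guarantees for Markov chain Monte Carlo (MCMC) need much more. The perturbation lemma of Holley and Stroock (1987) uses the range alone, but gives uniform bounds only when $S_N=O(1)$. Dobrushin-type conditions bound the influences between variables at the worst configuration (e.g., Sambale and Sinulis 2020). Eldan et al. (2022) allowed cancellations among pairwise interactions by using the operator norm. Building on Adhikari et al. (2022), Anari et al. (2023) treated interactions of any order, without symmetry, provided the Hessian of the log probability has small operator norm at every configuration.

For pairwise interactions with a transitive symmetry group, a converse follows from these results, because the range then controls the operator norm (Conlon and Zhao 2017). At higher orders this route fails: the Hessian of a stable, symmetric statistic can be as large as a power of $N$.

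We show that the range is nevertheless almost all that matters. Theorem 2 states that, for binary variables and invariant interactions of bounded order, a range of $cN_*/\log N$ is harmless, where $N_*$ is the size of the smallest orbit of the symmetry group. When $N_*$ is of order $N$, this locates the effective parameter space, defined below through the logarithmic Sobolev constant, up to a factor of order $\log N$.

Schweinberger (2011) also asked which conditions make maximum likelihood estimators consistent and asymptotically normal. Available answers rest on structure such as projectivity (Shalizi and Rinaldo 2013) or independent blocks (Schweinberger and Stewart 2020). For symmetric families of bounded order, we give an answer in terms of stability and information, valid when the interaction parameters are $o(1/\log N)$.

Section 2 contains the main results. Sections 3 and 4 derive their consequences for simulation and inference, and Section 5 applies them to relational data. Proofs are in the appendix.

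## 2 Stability, sensitivity, and non-degeneracy

Code $N\ge3$ binary variables $y_i$ as $x_i=2y_i-1$, and let $X$ have distribution $P$ with mass function

$$\mu(x)\propto\exp[q(x)],\qquad x\in\{-1,1\}^N .$$

Each function $f$ on $\{-1,1\}^N$ is identified with its multilinear polynomial, whose degree is the *order* of $f$. Let $\operatorname{osc}(f)=\max f-\min f$, so that $S_N=\operatorname{osc}(q)$.

Write $x^i$ for $x$ with coordinate $i$ flipped. Then $\partial_if(x)=x_i[f(x)-f(x^i)]/2$, and the nearest neighbor log odds are $\pm2\partial_iq$. We put $\partial_S=\prod_{i\in S}\partial_i$ and write $\nabla^kf$ for the array of $k$-th derivatives. The symbols $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_p$ denote the Euclidean norm of an array, the operator norm, and the $L^p$ norm.

Fix an integer $d\geq 1$ and a group $\Gamma$ of permutations of the $N$ variables. Let $N_*$ be the size of its smallest orbit. "Invariant" always refers to $\Gamma$.

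**Definition: homogeneous families, admissible statistics.** A sequence of invariant families is *homogeneous* if $N/N_*$ is bounded. A statistic $F$ is *admissible* if it is invariant, has order at most $d$, and satisfies $\operatorname{osc}(F)\le N_*$. □

ERGMs with exchangeable nodes are homogeneous. So are ERGMs with finitely many node categories of comparable sizes, and stationary models on a torus. In a homogeneous family, every stable invariant statistic of order at most $d$ is a bounded multiple of an admissible one.

**Definition: logarithmic Sobolev constant.** Let

$$\mathcal E(f)=\sum_iE\operatorname{Var}(f(X)\mid X_{-i}),\qquad \operatorname{Ent}(f)=E f\log f-Ef\log Ef .$$

Then $K(P)$ is the smallest $K$ such that $\operatorname{Ent}(f^2)\le K\mathcal E(f)$ for all $f$. □

A bound on $K(P)$ that does not depend on $N$ is a strong form of non-degeneracy. It excludes bottlenecks and implies concentration of measure.

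### 2.1 Examples

A *count* is a polynomial in the $y_i$ with non-negative coefficients, such as the number of triangles. All change statistics of a count are largest at the same configuration, so counts are easy to handle (Section 5). The difficult statistics are those whose terms partly cancel.

For an example, take a directed graph on $n$ nodes, where $n\ge5$ is prime and $N=n(n-1)$. Let the signed covariate $z_{kj}$ be the Legendre symbol of $k-j$ modulo $n$, and put

$$g_1(x)=\sum_{i\ne j}x_{ij}\,x_{ji}\,b_{ij}(x)^2,\qquad b_{ij}(x)=\frac1{\sqrt n}\sum_{k\ne i}x_{ik}\,z_{kj}. \tag{1}$$

This is a reciprocity term of order 4. Its strength depends on how closely the ties of $i$ line up with the covariate profile of $j$. The statistic is stable and $N_*=N/2$, yet $\max_x\|\nabla^2g_1(x)\|\ge n-4$ (Result 2).

### 2.2 Stability and sensitivity

Example (1) shows that a stable statistic can be very sensitive at some configurations. The first theorem shows that such configurations are rare under any invariant distribution with bounded $K(P)$.

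**Theorem 1.** Let $P$ be invariant with $K(P)\le K$, and let $F$ be admissible. There is a constant $C=C(d,K)$ such that, for all $p\ge2$ and all $i$,

$$\|\partial_iF(X)\|_p\le Cp,\qquad \Big\|\max_j|\partial_jF(X)|+\|\nabla^2F(X)\|\Big\|_p\le C(p+\log N).$$

Moreover, $\operatorname{Var}F(X)\le CN$. □

Thus the change statistics have exponential tails at every fixed order $d$. The term $\log N$ is necessary in example (1).

### 2.3 Stability and non-degeneracy

Stability is necessary for $K(P)$ to be bounded.

**Proposition 1.** For every $x$, $\log[1/\mu(x)]\le K(P)N$. In particular, $S_N\le K(P)N$. □

The main result is the converse. It allows an additional term $q_0$, of any order, that meets the usual worst-case conditions. The basic case is $q_0=\theta_0\sum_ix_i$.

**Theorem 2.** For every $d$ and $B\geq 0$ there is $c=c(d,B)>0$ with the following property. Let $q=q_0+r$, where $q_0$ and $r$ are invariant, $r$ has order at most $d$, and

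$$\max_{i,x}|\partial_iq_0(x)|\le B,\qquad \max_x\|\nabla^2q_0(x)\|\le c,\qquad \operatorname{osc}(r)\le\frac{c\,N_*}{\log N}. \tag{2}$$

Then $K(P)\le K_0=28(1+e^{2B+4})$. □

Now consider the exponential family

$$q_\theta(x)=\theta_0\sum_ix_i+\sum_{k=1}^L\theta_k\,g_k(x),\qquad |\theta_0|\le B, \tag{3}$$

with invariant statistics $g_k$ of order at most $d$. Let $U_N(\theta)=\operatorname{osc}(\sum_{k\ge1}\theta_kg_k)$. We call $\Theta_N=\{\theta:K(P_\theta)\le K_0\}$ the *effective parameter space*.

**Corollary 1.** For the family (3),

$$\{\theta:U_N(\theta)\le cN_*/\log N\}\ \subseteq\ \Theta_N\ \subseteq\ \{\theta:U_N(\theta)\le(K_0+2B)N\}.\ \square$$

In a homogeneous family, the outer set is the inner set dilated in $(\theta_1,\dots,\theta_L)$ by a factor of order $\log N$. A statistic with range $U_N$ therefore has an effective parameter interval of length $N/U_N$, up to that factor, whatever its form. A linear combination is judged by its own range, so any cancellation between unstable terms is credited in full.

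The assumptions of Theorem 2 cannot be dropped:

- **Symmetry.** The function $q=\sqrt N\,x_1x_2$ has order 2 and range $2\sqrt N$. The Gibbs sampler needs time exponential in $\sqrt N$ to leave the set $\{x_1=x_2=1\}$, which has probability below $1/2$.
- **Bounded order.** The function $q=\sqrt N\,1\{x=(1,\dots,1)\}$ is invariant under all permutations. The sampler needs time exponential in $\sqrt N$ to leave a state of negligible probability.
- **The scale $N_*$.** For a smallest orbit $O$, the function $q=(\sum_{i\in O}x_i)^2/N_*$ has range at most $N_*$. It is a supercritical Curie–Weiss model, with mixing time exponential in $N_*$ (Levin and Peres 2017, Chapter 15).

## 3 Impact of stability on MCMC simulation

The random-scan Gibbs sampler picks a variable uniformly at random and redraws it from its full conditional distribution.

**Corollary 2.** Under the conditions of Theorem 2 there is $C=C(d,B)$ such that, for every starting point and every $0<\delta<1$, the sampler is within total variation distance $\delta$ of $P$ after $CN\log(N/\delta)$ steps. □

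The order $N\log N$ is already needed for independent variables. The bound includes starting points at which some log odds are as large as a power of $N$. Under (2), sensitivity at the worst configuration does not slow the sampler down.

## 4 Impact of stability on statistical inference

Under (2), the Fisher information of every admissible statistic is $O(N)$, by Theorems 1 and 2. In a homogeneous family with stable statistics, the mean-value parameters divided by $N$ are therefore Lipschitz in $\theta$ on the inner set of Corollary 1. The abrupt jumps that hinder estimation in unstable families do not occur there. When $q_0$ is linear, more can be said.

**Theorem 3.** There are positive constants $c'$ and $C$, depending only on $d$ and $B$, such that the following holds. Let $q=\theta_0\sum_ix_i+r$ with $|\theta_0|\le B$. Suppose that $r$ is invariant of order at most $d$, and that $\operatorname{osc}(r)\le\varepsilon N_*/\log N$ with $0<\varepsilon\le c'$. Let $F$ be admissible with variance $\sigma^2>0$. Then

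$$\Big|\sigma^2-\sum_{S\ne\emptyset}(\cosh\theta_0)^{-2|S|}\,(E\,\partial_SF)^2\Big|\le C\varepsilon\sigma^2, \tag{4}$$

and the Wasserstein distance between $(F-EF)/\sigma$ and $\mathcal N(0,1)$ is at most $C(\varepsilon+\sigma^{-1}\log N)$. □

**Corollary 3.** Let the family (3) be homogeneous, with $d$ and $L$ fixed and $g_1,\dots,g_L$ stable. Suppose that the true parameter $\theta=\theta(N)$ satisfies $\theta_k\log N\to0$ for $k\ge1$. Suppose also that the Fisher information matrix $I_N$ at $\theta$ satisfies $\lambda_{\min}(I_N)/\log^2N\to\infty$. Then the maximum likelihood estimator $\hat\theta$ over $\mathbb R^{L+1}$, based on one observation, exists with probability tending to one, and

$$I_N^{1/2}(\hat\theta-\theta)\longrightarrow\mathcal N(0,\mathrm{Id})\quad\text{in distribution.}\ \square$$

This reaches far beyond contiguous alternatives to the Bernoulli model. If the information is of order $N$, the true parameter may be any $o(\sqrt N/\log N)$ standard errors away from that model.

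## 5 Applications to relational data

For counts, the logarithm is not needed.

**Result 1.** Let $g$ be an invariant count of order at most $d$ with range $U_N$, and let $q=\theta_0\sum_ix_i+\theta_1g$ with $|\theta_0|\le B$. There is $c''=c''(d,B)>0$ such that $K(P)$ is bounded in terms of $B$ whenever $|\theta_1|\le c''N_*/U_N$. □

For 2-stars and triangles, Result 1 and Proposition 1 give the familiar scale $1/n$. This is the Dobrushin regime and is known (Bhamidi et al. 2011, Sambale and Sinulis 2020). The signed example lies outside it.

**Result 2.** The statistic (1) satisfies $|g_1|\le N$ and $\max_x\|\nabla^2g_1(x)\|\ge n-4$, and is invariant under a group with $N_*=N/2$. Under the uniform distribution, $E\|\nabla^2g_1(X)\|$ is of order $\log N$. In the family (3) with this statistic:

1. The Gibbs sampler mixes in $O(N\log N)$ steps if $|\theta_1|\log N$ is below a positive constant depending only on $B$.
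2. If $\theta_1\log N\to0$, then $\hat\theta$ is $\sqrt N$-consistent and asymptotically normal. □

The criterion of Anari et al. (2023) covers only $\theta_1=O(N^{-1/2})$ in this model. Such values are within a bounded number of standard errors of zero. Theorem 2 enlarges the certified interval by a factor of order $\sqrt N/\log N$.

## 6 Discussion

For homogeneous binary families of bounded order, the stability criterion of Schweinberger (2011) is necessary for a bounded logarithmic Sobolev constant, and it is sufficient after division by a multiple of $\log N$.

We have not proved the exact converse, which would allow $\operatorname{osc}(r)\le cN_*$. In particular, the results do not cover a fixed non-zero $\theta_1$ in example (1) as $N\to\infty$. The logarithm enters through a bound on the Hessian at typical configurations. That bound is sharp, so removing the logarithm would need a different argument.

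The constants depend on $B$, so sparse graph sequences are not covered. Continuous covariates usually destroy the symmetry that Theorem 2 requires.

## A Appendix: proofs

The proof of Theorem 2 is a bootstrap. Lemmas 1–5 show that any bound on $K(P)$ makes sensitive configurations rare. Lemma 6 is then used to show that, if they are rare enough, $K(P)\le K_0$. A continuity argument connects the two steps.

Constants $C$, and those implied by $O(\cdot)$, depend only on $d$, $B$, and the assumed bound on $K(P)$. The vectors $\xi,\xi_1,\xi_2,\dots$ are uniform on $\{-1,1\}^N$ and independent of each other and of $X$. An array $T$ with $k$ indices, or *slots*, defines a multilinear form $T[u_1,\dots,u_k]$. Put

$$\|T\|_\square=\max\{T[u_1,\dots,u_k]:u_1,\dots,u_k\in[-1,1]^N\}.$$

We use the following standard facts.

- The Poincaré inequality $\operatorname{Var}f\le\frac12K(P)\mathcal E(f)\le\frac12K(P)E|\nabla f|^2$ holds. The constant of a product measure is the largest constant of a factor, and the uniform distribution has constant 2 (Diaconis and Saloff-Coste 1996).
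- Adding a function of range $a$ to $q$ changes $K(P)$ by at most a factor $e^a$ (Holley and Stroock 1987).
- $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-Ef)^2)+2\operatorname{Var}f$ (Rothaus 1985).
- Under the uniform distribution, a function of order at most $d$ satisfies $\|f\|_2\le e^d\|f\|_1$ and $\|f\|_p\le p^{d/2}\|f\|_2$ for $p\ge2$ (O'Donnell 2014, Chapter 9). We refer to this as *hypercontractivity*.

For $p\ge2$ and $y\in\mathbb R^N$, define

$$B_p=\{h\in[-1,1]^N:|h|^2\le p\},\qquad |y|_{(p)}=\max_{h\in B_p}\langle y,h\rangle,\qquad \Psi(y)=\sum_i\min(y_i^2,|y_i|).$$

With $h_i=\operatorname{sign}(y_i)\min(1,|y_i|)$ we have $|h|^2\le\Psi(y)=\langle y,h\rangle\le|y|_{(p)}\max(1,|h|/\sqrt p)$. Hence

$$\Psi(y)\le\max\big(|y|_{(p)},\,|y|_{(p)}^2/p\big). \tag{5}$$

For $h\in B_p$, the density $\prod_i(1+h_i\xi_i)$ gives $\xi$ the mean $h$. Its $L^2$ norm is at most $e^{p/2}$, so by interpolation its $L^{p/(p-1)}$ norm is at most $e$. Hölder's inequality gives (cf. Hitczenko 1993)

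$$|T[h_1,\dots,h_k]|\le e^k\,\|T[\xi_1,\dots,\xi_k]\|_p,\qquad h_1,\dots,h_k\in B_p. \tag{6}$$

### A.1 Sensitivity

**Lemma 1.** If $F$ has order at most $d$, then $\|\nabla^kF(x)\|_\square\le C\operatorname{osc}(F)$ for all $k\ge1$ and $x\in\{-1,1\}^N$. The function $F(x+x')$ on $\{-1,1\}^{2N}$ has range at most $C\operatorname{osc}(F)$.

*Proof.* Subtract a constant so that $|F|\le\operatorname{osc}(F)$ on $[-1,1]^N$. Let $k\le d$ and $u_1,\dots,u_k\in[-1,1]^N$. The polynomial $s\mapsto F(s_0x+s_1u_1+\dots+s_ku_k)$ has degree at most $d$ and is bounded by $\operatorname{osc}(F)$ on $\sum_a|s_a|\le1$. By equivalence of norms, its coefficients are at most $C\operatorname{osc}(F)$ in modulus. Both claims follow. □

The next lemma is Grothendieck's inequality when $a=2$. For counting measure it is due to Tonge (1978) and Blei (1979). We need measures with small atoms, and use a Poisson version of Blei's Riesz products.

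**Lemma 2.** Let $a\ge2$, and let $\lambda$ be a finite measure on a finite set $G$. Let $f_1,\dots,f_a:G\to[-1,1]^N$ satisfy $\int f_{b,i}^2\,d\lambda\le1$ for all $b,i$. Then, for every $T$ with $a$ slots,

$$\Big|\int T[f_1,\dots,f_a]\,d\lambda\Big|\le C_a\|T\|_\square .$$

*Proof.* Let $\|\cdot\|_V$ be the norm on complex arrays whose unit ball is the convex hull of the products $u_1\otimes\dots\otimes u_a$ with all $|u_{b,i}|\le1$. It is submultiplicative under entrywise multiplication, and $|\langle T,M\rangle|\le2^a\|T\|_\square\|M\|_V$. Products, powers, and exponentials of arrays are entrywise below.

Let $\kappa_a$ be the supremum of $\|M\|_V$ over all arrays $M=\int f_1\otimes\dots\otimes f_a\,d\lambda$ allowed by the lemma. Their entries lie in $[-1,1]$, so $\kappa_a\le N^a$. We show by induction on $a$ that $\kappa_a$ is bounded independently of $N$. Set $\kappa_1=1$.

Each power $M^j$, $j\ge1$, is again such an array, with measure $\lambda^{\otimes j}$. Hence, for complex $|z|\le1$,

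$$\|e^{zM}\|_V\le1+2|z|\kappa_a,\qquad\|e^{zM}-1-zM\|_V\le|z|^2\kappa_a. \tag{7}$$

Fix $0<\tau\le1$, and take a Poisson process on $G$ with intensity $\lambda$. Mark each point $g$ independently with signs $\eta_1(g),\dots,\eta_a(g)$, uniform subject to having product 1. The variables

$$\Xi_{b,i}=\prod_g\Big(\sqrt{1-\tau^2f_{b,i}(g)^2}+\mathrm i\,\tau\,\eta_b(g)f_{b,i}(g)\Big)$$

have modulus one. Write $\sqrt{1-\tau^2f_{b,i}^2}=1-\tau^2w_{b,i}$, so that $0\le w_{b,i}\le f_{b,i}^2$.

For $\emptyset\ne I\subseteq\{1,\dots,a\}$, let $R_I$ be the array with entries $\int\prod_{b\in I}w_{b,i_b}\,d\lambda$. Then $\|R_I\|_V\le\kappa_{|I|}$. Every proper non-empty subproduct of the signs has mean zero, so the Poisson generating functional gives

$$E\,\Xi_1\otimes\dots\otimes\Xi_a=\exp\Big[(\mathrm i\tau)^aM+\sum_I(-\tau^2)^{|I|}R_I\Big].$$

The left side has norm at most one. Multiply by $\exp[-(-\tau^2)^{|I|}R_I]$ for each $I$, and use the first bound of (7) when $|I|=a$. With $D=\exp(2^a\max_{j<a}\kappa_j)$, this yields

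$$\|\exp[(\mathrm i\tau)^aM]\|_V\le D(1+2\tau^{2a}\kappa_a).$$

Apply the second bound of (7) and take the supremum over $M$:

$$\tau^a\kappa_a\le1+D+(2D+1)\tau^{2a}\kappa_a .$$

Choosing $\tau^a=1/(4D+2)$ gives $\kappa_a\le2(1+D)(4D+2)$. □

Step 1 of the next proof extends the averaging argument of Conlon and Zhao (2017). Step 2 is the Gaussian smoothing argument of Aden-Ali (2025), applied to the partition norms of Adamczak and Latała (2012). Meller (2026) gives two-sided chaos estimates in these norms. We include the short argument for the bound that we need.

**Lemma 3.** Let $T$ be an invariant array with $k+1\le d$ slots and $\|T\|_\square\le N_*$. Let $p\ge2$, and let $u\in[-1,1]^N$ satisfy $\sum_i|u_i|\le p$. Then $\|T[u,\xi_1,\dots,\xi_k]\|_p\le Cp$.

*Proof.* If $k=0$, then $T$ is constant on orbits, so $|T_i|\le1$ and the claim holds. Let $k\ge1$.

A *block* is an array $z$ on a non-empty set of slots, one of which is distinguished. Its slices $z_i$, obtained by fixing the distinguished index at $i$, must satisfy $(|z_i|)_i\in B_p$. In particular, $u$ is a block.

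*Step 1.* We show that, if blocks $z_1,\dots,z_a$ with $a\ge2$ partition the slots, then

$$|T[z_1,\dots,z_a]|\le Cp. \tag{8}$$

By hypercontractivity and the Hahn–Banach theorem, each array $w$ with $m<d$ slots can be written as $w=E[\Phi_w\,\xi_1\otimes\dots\otimes\xi_m]$. Here $\Phi_w$ is a function of $\xi_1,\dots,\xi_m$ with $|\Phi_w|\le C_0|w|$. For $m=0$, take $\Phi_w=w$.

Insert independent sign vectors in all undistinguished slots of $T$. This leaves an array $T_\xi$ with $a$ slots and $\|T_\xi\|_\square\le N_*$. For $\gamma\in\Gamma$, let $f_{b,i}(\gamma)$ be $\Phi_w$ for the $i$-th slice $w$ of the permuted block $\gamma z_b$, evaluated at the sign vectors of that block. By independence and invariance,

$$E\,T_\xi[f_1(\gamma),\dots,f_a(\gamma)]=T[\gamma z_1,\dots,\gamma z_a]=T[z_1,\dots,z_a].$$

Let $\lambda$ be uniform on $\Gamma$ with total mass $N_*/p$. Then $|f_{b,i}|\le C_0$, and if $O$ is the orbit of $i$,

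$$\int f_{b,i}^2\,d\lambda\le C_0^2\,\frac{N_*}{p\,|O|}\sum_{j\in O}|z_{b,j}|^2\le C_0^2 .$$

Apply Lemma 2 for fixed sign vectors and then average over them. This gives $(N_*/p)\,|T[z_1,\dots,z_a]|\le CN_*$, which is (8).

*Step 2.* Let $M[z_1,\dots,z_a,\xi]$, with $a\ge0$, be any multilinear form in blocks and one sign vector. For $I\subseteq\{1,\dots,a\}$, merge the slot of $\xi$ with the slots of the blocks in $I$, and make the former the distinguished slot. Let $\Delta$ be the largest value of $M$ over all $I$ and all blocks on the resulting partitions. We claim that

$$\Big\|\sup_z|M[z,\xi]|\Big\|_p\le C\Delta. \tag{9}$$

We may scale so that $\Delta=p$. Let $Z=(Z_1,\dots,Z_a)$ consist of independent standard Gaussian arrays. Write $M[z,\xi]=\sum_lM_l[z]\xi_l$, and put

$$\Lambda(z)=\sum_l\log\cosh M_l[z],\qquad Y(\xi)=E_Z\exp\big(M[Z,\xi]-\Lambda(Z)\big).$$

Then $EY=1$, so $P(\log Y>s)\le e^{-s}$ and $\|(\log Y)_+\|_p\le p$. The law of $z+Z$ has relative entropy at most $ap/2$ with respect to the law of $Z$. The variational formula for entropy therefore gives, for all blocks $z$,

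$$M[z,\xi]=E_ZM[z+Z,\xi]\le E_Z\Lambda(z+Z)+ap/2+\log Y(\xi).$$

By orthogonality, $E\,M_l[z+Z]^2=\sum_I\sigma_{I,l}^2$. Here $\sigma_{I,l}$ is the Euclidean norm of the array obtained from $M_l$ by inserting $z_b$ for $b\notin I$. The definition of $\Delta$ gives $|\sigma_I|_{(p)}\le p$.

Now $\log\cosh s\le\min(s^2,|s|)$, and $s\mapsto\min(s,\sqrt s)$ is subadditive. Together with (5), this yields

$$E\Lambda(z+Z)\le\sum_I\Psi(\sigma_I)\le2^ap .$$

The same argument applies to $-M$, which proves (9).

Apply (9) to $\xi_k,\dots,\xi_1$ in turn, each time conditionally on the remaining sign vectors and with $u$ held fixed. What is left is a bounded number of suprema of the form (8), in which $u$ is one of at least two blocks. □

Adamczak and Wolff (2015) compare polynomials under continuous logarithmic Sobolev measures with Gaussian chaoses. We need a comparison with sign chaoses, whose moments can be much smaller.

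**Lemma 4.** If $K(P)\le K$ and $F$ has order at most $d$, then for $p\ge2$,

$$\|F(X)\|_p\le C\sum_{k=0}^d\big\|(E\nabla^kF)[\xi_1,\dots,\xi_k]\big\|_p .$$

*Proof.* Assume $F\ne0$. Let $D(x,y)$ be the Hamming distance, and put

$$G(x)=\max_{1\le k\le d}\ \max_{h_1,\dots,h_k\in B_p}\nabla^kF(x)[h_1,\dots,h_k],\qquad f(x)=\max_{y\in\{-1,1\}^N}|F(y)|\,e^{-D(x,y)/p}.$$

Fix $x$ and a maximizer $y$. Put $D=D(x,y)$ and $\varrho=\max(1,\sqrt{D/p})$. Then $(y-x)/(2\varrho)\in B_p$ and $2\varrho-D/p\le2$. Taylor's formula bounds both $|F(y)-F(x)|$ and $|\nabla F(y)|_{(p)}$ by $e^{2\varrho}G(x)$. With $w=2e^{-D/p}\nabla F(y)$, it follows that

$$|F(x)|\le f(x)\le|F(x)|+e^2G(x),\qquad|w|_{(p)}\le2e^2G(x).$$

Using $y$ and $y^i$ as competitors in the definition of $f(x^i)$ shows that $f(x)-f(x^i)\le\min(f(x)/p,|w_i|)$. By (5),

$$V(x):=\sum_i[f(x)-f(x^i)]_+^2\le(f/p)^2\,\Psi(pw/f)\le C(fG+G^2)/p .$$

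We now follow Aida and Stroock (1994). For $s\ge2$,

$$\operatorname{Ent}(f^s)\le K\,E\sum_i\big[f^{s/2}(X)-f^{s/2}(X^i)\big]_+^2\le\frac{Ks^2}4\,Ef^{s-2}V .$$

By Hölder's inequality,

$$\frac d{ds}\|f\|_s^2=\frac2{s^2}\|f\|_s^{2-s}\operatorname{Ent}(f^s)\le\frac K2\|V\|_{s/2}.$$

Integration over $2\le s\le p$ gives $\|f\|_p^2\le\|f\|_2^2+C(\|f\|_p\|G\|_p+\|G\|_p^2)$. Hence $\|F\|_p\le C(\|F\|_2+\|G\|_p)$.

Since $|\nabla F|\le G$, the Poincaré inequality gives $\|F\|_2\le|EF|+C\|G\|_2$. By (6),

$$\|F\|_p\le C|EF|+C\sum_{k=1}^d\|\nabla^kF(X)[\xi_1,\dots,\xi_k]\|_p .$$

For fixed sign vectors, each function in the sum has order less than $d$. Induction on $d$ completes the proof. □

For a function $F$, define

$$W_i=\sum_{S\ni i}(\partial_SF)^2,\qquad\omega_{ij}=\sum_{S\ni i,j}(\partial_SF)^2\quad(i\ne j),\qquad\omega_{ii}=0. \tag{10}$$

**Lemma 5.** Under the conditions of Theorem 1, there is a function $t\ge1$ with $Ee^{t(X)}\le6$ such that, for all $x$ and all $u,v\in[-1,1]^N$, each of

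$$|\nabla^2F(x)[u,v]|,\qquad\sum_iu_i^2\sqrt{W_i(x)},\qquad\sum_i|v_i|\Big(\sum_j\omega_{ij}(x)u_j^2\Big)^{1/2} \tag{11}$$

is at most $C\{(|u|^2+|v|^2)\log N+t(x)\}$.

*Proof.* The arrays $E\nabla^kF$ are invariant, and Lemma 1 gives $\|E\nabla^kF\|_\square\le CN_*$. Let $w\in\{-1,0,1\}^N$ and $p\ge\max(2,|w|^2)$. Lemmas 3 and 4, together with (6), give

$$\|\nabla F(X)[w]\|_p\le Cp,\qquad\big\|\,|\nabla^2F(X)w|_{(p)}\big\|_p\le e\,\|\nabla^2F(X)[w,\xi]\|_p\le Cp. \tag{12}$$

For a large constant $C_1$, put $Y_w=\max\{|\nabla F[w]|/C_1,\ \Psi(\nabla^2F\,w/C_1)\}$. Markov's inequality and (5) give $P(Y_w>p)\le2e^{-p}$. Let

$$t=1+\tfrac12\max_w\,(Y_w-3|w|^2\log N).$$

The choice $w=0$ shows that $t\ge1$. For $s\ge0$,

$$P\big(2(t-1)>s\big)\le\sum_{m\ge1}(2N)^m\cdot2N^{-3m}e^{-s}\le e^{-s}.$$

So $Ee^t\le2e<6$, and $Y_w\le3|w|^2\log N+2t$ for all $w$.

Choosing signs gives $\sum_{i\in S}|\partial_iF|\le C_1(3|S|\log N+2t)$ for every set $S$. Take $S=\{i:u_i^2>s\}$ and integrate over $0<s<1$:

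$$\sum_iu_i^2|\partial_iF|\le C(|u|^2\log N+t). \tag{13}$$

Next, $|ab|\le\lambda\min(a^2,|a|)+b^2/\lambda$ whenever $|b|\le1\le\lambda$. If $w$ has $m$ non-zero entries and $y\in[-1,1]^N$, this gives

$$|\nabla^2F[w,y]|\le C_1\{\lambda(3m\log N+2t)+|y|^2/\lambda\}.$$

By convexity, the same bound holds for every $w\in[-1,1]^N$ with $m$ non-zero entries.

Let $u^{(k)}$ retain the $m_k$ entries of $u$ with modulus in $(2^{-k-1},2^{-k}]$, and define $v^{(k)}$ likewise. Then

$$\nabla^2F[u,v]=\sum_{k\ge0}\nabla^2F\Big[u^{(k)},\sum_{l\ge k}v^{(l)}\Big]+\sum_{k\ge0}\nabla^2F\Big[v^{(k)},\sum_{l>k}u^{(l)}\Big].$$

Rescaling both arguments by $2^k$ bounds the modulus of the $k$-th term of the first sum by

$$C_1\{\lambda_k4^{-k}(3m_k\log N+2t)+|v|^2/\lambda_k\}.$$

Take $\lambda_k=2^{(k-k_0)_+}$ with $k_0=\lceil\log_2N\rceil$. Then

$$\sum_k\lambda_k^{-1}\le k_0+2,\qquad\sum_k\lambda_k4^{-k}\le2,\qquad\sum_k\lambda_k4^{-k}m_k\le4|u|^2+1/N .$$

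The second sum is treated in the same way. This proves the bound for the first quantity in (11).

Finally, apply that bound and (13) to $F(x+x')$ on $\{-1,1\}^{2N}$, with $X\sim P$ and $X'$ independent and uniform. By Lemma 1, this function is a bounded multiple of an admissible one for the diagonal action of $\Gamma$. Let $t(x)$ now be the average over $x'$ of the resulting $t(x,x')$. Jensen's inequality preserves $Ee^t\le6$. For fixed $x$, Taylor's formula shows that:

- $\nabla^2F(x+X')$ has mean $\nabla^2F(x)$;
- $\partial_iF(x+X')$ has second moment $W_i(x)$;
- $\sum_j\partial_i\partial_jF(x+X')\,u_j\xi_j$ has second moment $\sum_j\omega_{ij}(x)u_j^2$, where $\xi_j$ here denotes the $j$-th coordinate of $\xi$.

Averaging the two bounds and using hypercontractivity gives the claim for all three quantities. For the third, use the Hessian bound with the vector $(u_j\xi_j)_j$ and the most favorable signs for $v$. □

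**Proof of Theorem 1.** The first bound is (12) with $w$ a coordinate vector. The second follows from Lemma 5 with unit vectors, because $\|t\|_p\le Cp$. The variance bound follows from the first bound and the Poincaré inequality. □

### A.2 Non-degeneracy

We apply a discrete form of the Bakry–Émery computation to an extremal function, in the spirit of Rothaus (1986). For a related two-variable estimate, used there to bound spectral gaps of pairwise models, see Wang (2026). Here the function is nonlinear in the test variables and sensitive coordinates have to be cut off.

Assume (2) with $c\le1$. Put

$$h_i=\partial_iq,\qquad m_i=\tanh h_i,\qquad J_{ij}=\partial_i\partial_jq,\qquad\pi_i(x)=\frac{\mu(x^i)}{\mu(x)+\mu(x^i)} .$$

The operator

$$\mathcal Lf=\sum_i\pi_i\,[f(x)-f(x^i)]=\sum_i(x_i-m_i)\,\partial_if$$

is self-adjoint in $L^2(P)$, and $\mathcal E(f)=Ef\mathcal Lf$.

Form $W_i$ and $\omega_{ij}$ as in (10) from $F=r$, and define the cutoff $\chi_i=\min\{1,(2-\sqrt{W_i})_+\}^2$. For $f>0$ with $Ef^2=1$, let $\nu=f^2\mu$ and

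$$\delta_i=x_i\,\frac{f(x)-f(x^i)}{f(x)+f(x^i)},\qquad s_i=\pi_i\,\delta_i^2,$$

$$u_i=\chi_i\,e^{-x_ih_i}\,\frac{\delta_i(1-\delta_i^2)}{1+\delta_i^2},\qquad v_i=\pi_i\,\frac{\delta_i(1+m_i\delta_i)}{1+\delta_i^2},$$

$$Q_{ij}=\sum_xx_i\,\chi_i\,\delta_i\sqrt{\mu(x)\mu(x^i)}\;f(x^i)\,\pi_j\,[f(x)-f(x^j)].$$

Neither $\chi_i$ nor $\delta_i$ depends on $x_i$.

**Lemma 6.** For $i\ne j$,

$$Q_{ij}\ge-2E_\nu[u_iJ_{ij}v_j]-C\,E_\nu\big[1\{W_i\le36\}\,(J_{ij}^2+\omega_{ij})(s_i+s_j)\big].$$

*Proof.* Fix all coordinates except $(x_i,x_j)=(\sigma,\tau)$. We prove the inequality for the contributions of these four points. Unmarked sums run over them, and $Q$ is their contribution to $Q_{ij}$. Both $J=J_{ij}$ and $\omega=\omega_{ij}$ are constant on the four points.

*The cutoff.* Let $\bar\chi$ be the larger of the two values of $\chi_i$, and let $\Delta\ge0$ be their difference. If $\bar\chi=0$, there is nothing to prove. Flipping $x_j$ changes $\sqrt{W_i}$ by at most $2\sqrt\omega$, and $\omega\le W_i$. Hence, if $\bar\chi>0$, then $W_i\le36$ at all four points, and

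$$|h_i|\le B+6,\qquad|J|\le7,\qquad\Delta\le4\sqrt{\bar\chi\,\omega}.$$

*The weights.* Write $\mu=\mu_0\exp(a\sigma+b\tau+J\sigma\tau)$, $w=\mu_0/(2\cosh b)$, and $m=\tanh b$. No bound on $b$ is available, but uniformly in $b$,

$$\sqrt{\mu(x)\mu(x^i)}\,\pi_j=\mu\,e^{-\sigma h_i}\pi_j=\frac{\mu_0\,e^{-J\sigma\tau}}{2\cosh(b+J\sigma)}=w\{1-J\sigma(\tau+m)+O(J^2)\}. \tag{14}$$

Also $m_j=m+O(|J|)$, and both $\mu\pi_i$ and $\mu\pi_j$ are at least $w/C$.

*The function.* Both sides of the inequality are homogeneous of degree two in $f$. We may therefore rescale $f$ on the four points and write

$$f=f_0+\sigma\tau Z,\qquad f_0=(1+\sigma A)(1+\tau D),$$

with $|A|,|D|<1$ and $|Z|\le2$. Let $M=|A|+|D|+|Z|$. Then

$$\delta_i=A+\frac{\tau Z}{1+\tau D},\qquad\delta_j=D+\frac{\sigma Z}{1+\sigma A}.$$

We have $f(x)+f(x^i)=2(1+\tau D)$ and $f(x)+f(x^j)=2(1+\sigma A)$. Since $f>0$,

$$\max\big\{f(x)|\delta_i-A|,\ f(x^i)|\delta_i-A|,\ f(x)|\delta_j-D|\big\}\le2|Z|. \tag{15}$$

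Moreover, $\sum f^2\delta_i^2\ge\sum(\partial_if)^2=4\{A^2+(AD+Z)^2\}$, and similarly for $j$. Hence

$$wM^2\le C\sum\nu\,(s_i+s_j). \tag{16}$$

*Expansion.* Let $R=\delta_if(x^i)[f(x)-f(x^j)]$ and $\Pi=A(1-A^2)D(1+mD)$. Since $f(x)-f(x^j)=2\tau\{D(1+\sigma A)+\sigma Z\}$, (15) gives

$$R=2\tau A(1-A^2)D(1+\tau D)+O(|Z|M).$$

In particular, $R=O(M^2)$. For fixed $\tau$, direct multiplication gives the exact identity $\sum_\sigma\sigma f(x^i)[f(x)-f(x^j)]=4\tau Z$. Therefore

$$\sum\sigma\chi_iR=4Z\sum_\tau\tau\chi_i\Big(A+\frac{\tau Z}{1+\tau D}\Big)\ge2\bar\chi Z^2-4\Delta|Z|M,$$

$$\sum(\tau+m)\chi_iR=8\bar\chi\Pi+O(\bar\chi|Z|M+\Delta M^2).$$

By (14), $Q/w$ equals the first of these sums, minus $J$ times the second, plus $O(J^2M^2)$.

On the other hand, (15) gives

$$f\,\frac{\delta_i(1-\delta_i^2)}{1+\delta_i^2}=f_0\,\frac{A(1-A^2)}{1+A^2}+O(|Z|),$$

$$f\,\frac{\delta_j(1+m_j\delta_j)}{1+\delta_j^2}=f_0\,\frac{D(1+mD)}{1+D^2}+O(|Z|+|J|M).$$

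Since $\sum f_0^2=4(1+A^2)(1+D^2)$, (14) yields

$$w^{-1}\sum\nu\,u_iv_j=4\bar\chi\Pi+O\big(\bar\chi|Z|M+(|J|+\Delta)M^2\big).$$

The terms in $\Pi$ cancel in $Q+2J\sum\nu u_iv_j$. Using $\Delta\le4\sqrt{\bar\chi\omega}$, we obtain

$$w^{-1}\Big(Q+2J\sum\nu\,u_iv_j\Big)\ge2\bar\chi Z^2-C\sqrt{\bar\chi}\,|Z|\,(|J|+\sqrt\omega)M-C(J^2+\omega)M^2 .$$

Completing the square shows that the right side is at least $-C(J^2+\omega)M^2$. Now apply (16). □

**Proof of Theorem 2.** Let $\alpha=1/(2+2e^{2B+4})$, so that $K_0=14/\alpha$. We show that, if $c$ is small enough, then under (2)

$$K(P)\le2K_0\quad\Longrightarrow\quad K(P)\le K_0. \tag{17}$$

This suffices. Indeed, $\beta q$ satisfies (2) for $0\le\beta\le1$. Its logarithmic Sobolev constant is continuous in $\beta$ by the Holley–Stroock lemma, and equals 2 at $\beta=0$. By (17), it cannot cross the interval $(K_0,2K_0]$.

Assume, then, that $K(P)\le2K_0$. The main task is to prove

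$$\operatorname{Ent}(f^2)\le\mathcal E(f)/\alpha+\tfrac12Ef^2\qquad\text{for all }f. \tag{18}$$

*Step 1: an extremal function.* Suppose that (18) fails. Let $f$ maximize $\alpha\operatorname{Ent}(f^2)-\mathcal E(f)$ subject to $Ef^2=1$. Replacing $f$ by $|f|$, we may take $f\ge0$. Then $H=\operatorname{Ent}(f^2)>1/2$. The objective is continuously differentiable, so

$$\mathcal Lf=2\alpha f\log f+\kappa f \tag{19}$$

for a constant $\kappa$. If $f$ vanished at a point, (19) would make it vanish at all neighboring points, and hence everywhere. Thus $f>0$.

Put $s=\sum_is_i$. Because $\mu\pi_i$ does not depend on $x_i$,

$$\mathcal E(f)=2\sum_{x,i}\mu\,\pi_i(\partial_if)^2\le2E_\nu s .$$

It follows that

$$1/2<H\le4K_0\,E_\nu s. \tag{20}$$

*Step 2: testing the equation.* Divide (19) by $f$, multiply by $x_i\chi_i\delta_i\sqrt{\nu(x)\nu(x^i)}$, and sum over $x$. The multiplier is odd in $x_i$, so $\kappa$ drops out. Write $T_i=\sum_x\chi_i\sqrt{\mu(x)\mu(x^i)}\,(\partial_if)^2$. Since $\partial_i\log f=\operatorname{artanh}\delta_i$ and $(1-\delta^2)\,\delta\operatorname{artanh}\delta\le\delta^2$,

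$$\sum_jQ_{ij}=2\alpha\sum_x\chi_i\sqrt{\nu(x)\nu(x^i)}\;\delta_i\operatorname{artanh}\delta_i\le2\alpha T_i .$$

Where $\chi_i>0$, we have $|h_i|\le B+2$ and hence $\pi_i\ge2\alpha$. Therefore

$$Q_{ii}=2\sum_x\chi_i\sqrt{\mu(x)\mu(x^i)}\,\pi_i\,(1-x_i\delta_i)(\partial_if)^2\ge4\alpha T_i .$$

Also $E_\nu\chi_is_i\le2T_i$, because $\mu\pi_i\le\frac12\sqrt{\mu(x)\mu(x^i)}$ and $f|\delta_i|\le2|\partial_if|$. Let $\mathcal A(x)=\{i:W_i(x)\le36\}$. Summing over $i$ and applying Lemma 6 gives

$$\alpha E_\nu s\le E_\nu\Big[\alpha\sum_i(1-\chi_i)s_i+2u^{T}Jv+C\sum_{i\in\mathcal A}\sum_j(J_{ij}^2+\omega_{ij})(s_i+s_j)\Big]. \tag{21}$$

*Step 3: the error terms.* Apply Lemma 5 to the admissible statistic $r\log N/c$. For arguments $u',v'\in[-1,1]^N$, each quantity in (11), formed from $r$, is at most $Cc(|u'|^2+|v'|^2+t)$. We check that every term inside the expectation in (21) is at most $Cc(s+t)$ at every $x$.

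- We have $1-\chi_i\le\sqrt{W_i}$. The first term is therefore bounded by the second quantity in (11), with $u_i'=\sqrt{s_i}$.
- We have $|u_i|,|v_i|\le C\sqrt{s_i}\le C$. The term $u^TJv$ is bounded using the first quantity in (11) and $\|\nabla^2q_0\|\le c$.
- We have $J_{ij}^2\le2(\partial_i\partial_jq_0)^2+2\omega_{ij}$ and $\sum_j(\partial_i\partial_jq_0)^2\le c^2$. So $q_0$ contributes at most $Cc^2s$ to the last term.
- For $i\in\mathcal A$, we have $\sum_j\omega_{ij}\le dW_i\le6d\sqrt{W_i}$. Hence $\sum_{i\in\mathcal A}\sum_j\omega_{ij}s_i$ is bounded by the second quantity in (11).
- Let $a_i=1\{i\in\mathcal A\}\,(\sum_j\omega_{ij}s_j/(36d))^{1/2}$, which lies in $[0,1]$. The third quantity in (11) gives $6\sqrt d\,|a|^2\le Cc(s+|a|^2+t)$. For small $c$, this yields $\sum_{i\in\mathcal A}\sum_j\omega_{ij}s_j=36d\,|a|^2\le Cc(s+t)$.

Thus $\alpha E_\nu s\le Cc\,E_\nu(s+t)$. By the variational formula for entropy and (20),

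$$E_\nu t\le H+\log6\le5H\le20K_0\,E_\nu s .$$

Since $E_\nu s>0$, we conclude that $\alpha\le Cc(1+20K_0)$. This is false for a sufficiently small $c=c(d,B)$, which proves (18).

*Step 4: removing the defect.* For any $f$, let $f_\pm$ be the positive and negative parts of $f$ minus a median. Each vanishes with probability at least $1/2$, so Jensen's inequality gives $\operatorname{Ent}(f_\pm^2)\ge\log2\cdot Ef_\pm^2$. Also $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. By (18),

$$\operatorname{Var}f\le Ef_+^2+Ef_-^2\le\frac{\mathcal E(f)}{\alpha(\log2-1/2)}\le\frac{5.2\,\mathcal E(f)}\alpha .$$

Rothaus's inequality and (18), applied to $f-Ef$, now give

$$\operatorname{Ent}(f^2)\le\mathcal E(f)/\alpha+2.5\operatorname{Var}f\le14\,\mathcal E(f)/\alpha .$$

This is (17). □

**Proof of Proposition 1 and Corollary 1.** The indicator $f$ of a point $x$ has $\operatorname{Ent}(f^2)=\mu(x)\log[1/\mu(x)]$ and $\mathcal E(f)\le N\mu(x)$. This proves the proposition. The second inclusion of the corollary follows from $U_N(\theta)\le\operatorname{osc}(q_\theta)+2BN$. The first is Theorem 2. □

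**Proof of Corollary 2.** The transition operator $\mathrm{Id}-\mathcal L/N$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. By the spectral decomposition, the $L^2$ distance of the density from 1 after $k$ steps is at most the corresponding distance for the semigroup $e^{-k\mathcal L/N}$. By Diaconis and Saloff-Coste (1996, Theorem 3.7), the latter is at most $e^{1-b}$, for $b>0$, once

$$k/N\ge\tfrac14K(P)\log\log(1/\min_x\mu(x))+\tfrac12K(P)\,b .$$

Now use Theorem 2 and Proposition 1. □

### A.3 Statistical inference

**Proof of Theorem 3.** Put $\rho=(\cosh\theta_0)^{-2}$. By Theorems 1 and 2, both $\|J\|$ and $\max_i|1-m_i^2-\rho|$ are $O(\varepsilon)$ in every fixed $L^p$. Since $\partial_jm_i=(1-m_i^2)J_{ij}+O(J_{ij}^2)$, the matrix $\nabla m=(\partial_jm_i)$ satisfies $\|\nabla m\|\le\|J\|+C\|J\|^2$. So its norm is also $O(\varepsilon)$ in every fixed $L^p$.

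Call $G$ *pure of order $k$* if it has order at most $k$ and $E\partial_SG=0$ for $|S|<k$. Put $[G]^2=\sum_{|S|=k}(\partial_SG)^2$. Then $\partial_jG$ is pure of order $k-1$, and $\sum_j[\partial_jG]^2=k[G]^2$. By Lemma 4 and hypercontractivity, $G$, $|\nabla G|$, and $|\nabla^2G|$ are $O([G])$ in every fixed $L^p$. We claim that

$$\|\mathcal LG-kG\|_2\le C\varepsilon[G],\qquad EG^2=(\rho^k+O(\varepsilon))[G]^2. \tag{22}$$

The case $k=0$ is trivial. For $k\ge1$, the function $\mathcal LG-kG$ has mean zero. The product rule $\partial_j(fg)(x)=f(x)\partial_jg+g(x^j)\partial_jf$ gives

$$\partial_j(\mathcal LG-kG)=\mathcal L\partial_jG-(k-1)\partial_jG-\sum_i\partial_jm_i\,(\partial_iG-2x_j\partial_i\partial_jG).$$

As a vector indexed by $j$, the last term has length at most $\|\nabla m\|(|\nabla G|+2|\nabla^2G|)$. The first claim in (22) follows from the Poincaré inequality and induction. The second follows by induction from

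$$kEG^2=\mathcal E(G)+O(\varepsilon[G]^2)=\rho\sum_jE(\partial_jG)^2+O(\varepsilon[G]^2).$$

Let $F_k$ be the pure function of order $k$ with $\nabla^kF_k=E\nabla^kF$. It is constructed from the top degree downwards: its homogeneous part of degree $j<k$ cancels the mean $j$-th derivative of the higher parts. By Lemma 1, $F_k$ is a bounded multiple of an admissible statistic. All mean derivatives of $F-EF-\sum_{k=1}^dF_k$ vanish, so this function is zero.

Since $\mathcal L$ is self-adjoint, (22) gives $EF_jF_k=O(\varepsilon[F_j][F_k])$ for $j\ne k$. For small $c'$, this proves (4). It also shows that $[F_k]\le C\sigma$, and hence

$$\|F-EF\|_4\le C\sigma. \tag{23}$$

For the normal approximation we use Stein's method, as in second order Poincaré inequalities (Chatterjee 2009). Put

$$Z=\frac{F-EF}\sigma,\qquad G=\sum_k\frac{F_k}k,\qquad V=\frac{\rho\,\langle\nabla G,\nabla F\rangle}{\sigma^2}.$$

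By (22), $\|\mathcal LG/\sigma-Z\|_2\le C\varepsilon$. Let $\phi$ satisfy $|\phi|,|\phi'|,|\phi''|\le2$. Then

$$EZ\phi(Z)=\frac1\sigma E\sum_i(1-m_i^2)\,\partial_iG\;\partial_i\phi(Z)+O(\varepsilon)=E\,V\phi'(Z)+O\Big(\varepsilon+\frac{\log N}\sigma\Big).$$

Here the Taylor remainder is at most $C\sigma^{-3}E[\max_i|\partial_iF|\,|\nabla F||\nabla G|]$, which Theorem 1 bounds. The same computation with $Z$ in place of $\phi(Z)$ has no Taylor remainder and gives $EV=1+O(\varepsilon)$. By the product rule,

$$\sigma^2|\nabla V|\le\|\nabla^2F\|\,(|\nabla G|+2|\nabla^2G|)+\|\nabla^2G\|\,|\nabla F| .$$

Theorem 1 and the Poincaré inequality therefore give $\operatorname{Var}V\le C\sigma^{-2}\log^2N$. Hence

$$|E\phi'(Z)-EZ\phi(Z)|\le C(\varepsilon+\sigma^{-1}\log N).$$

The supremum of the left side over such $\phi$ bounds the Wasserstein distance (Chen et al. 2011, Lemma 2.4). □

**Proof of Corollary 3.** Let $g=(\sum_ix_i,g_1,\dots,g_L)$ and $Z_N=I_N^{-1/2}(g-E_\theta g)$. Fix $a\ne0$ and put $b=I_N^{-1/2}a$, so that $|b|\log N\to0$. For $0\le\beta\le1$, let $\sigma_\beta^2$ be the variance of $b^Tg$ under $P_{\theta+\beta b}$. Then $\sigma_0=|a|$.

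Theorem 3, with $B+1$ in place of $B$ and $\varepsilon\to0$, applies to these distributions and to a fixed multiple of $b^Tg/|b|$. Hence the standardized version of $b^Tg$ is asymptotically normal, uniformly over those $\beta$ with $\sigma_\beta\ge|a|/2$. By (23), its skewness tends to zero uniformly over the same $\beta$.

The derivative of $1/\sigma_\beta$ is minus one half of the skewness. By continuity, $\sigma_\beta\to|a|$ uniformly on $[0,1]$. The log likelihood ratio of $\theta+b$ against $\theta$ equals $a^TZ_N-\Lambda_N(a)$, where

$$\Lambda_N(a)=\int_0^1(1-\beta)\,\sigma_\beta^2\,d\beta\longrightarrow|a|^2/2 .$$

The functions $\Lambda_N$ are strictly convex, so the convergence is uniform on compact sets. The case $\beta=0$ and the Cramér–Wold device show that $Z_N$ is asymptotically standard normal. By concavity, the log likelihood ratio has a unique maximizer with probability tending to one, and this maximizer is $Z_N+o_P(1)$. □

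### A.4 Applications

**Proof of Result 1.** All derivatives of a count are non-negative and largest at $x=(1,\dots,1)$. At that point, $\sum_i\partial_ig\le dU_N$ and $\sum_{i,j}\partial_i\partial_jg\le d^2U_N$. The gradient and the row sums of the Hessian are constant on orbits there. Hence $|\partial_ig|\le dU_N/N_*$ and $\|\nabla^2g\|\le d^2U_N/N_*$ at every $x$. Apply Theorem 2 with $r=0$ and $B+1$ in place of $B$. □

**Proof of Result 2.** The matrix $z=(z_{kj})$ satisfies $z^Tz=n\,\mathrm{Id}-\mathbf 1\mathbf 1^T$. So $\sum_jb_{ij}^2\le n-1$, and $|g_1|\le N$. The statistic is invariant under the node maps $i\mapsto ai+a'$ with $a$ a non-zero square modulo $n$. These maps have two orbits on ordered pairs, each of size $N/2$.

The mixed derivative of $g_1$ in $x_{ij}$ and $x_{ji}$ is $b_{ij}^2+b_{ji}^2$. Setting $x_{ik}=z_{kj}$ for $k\ne i,j$ makes $b_{ij}^2=(n-2)^2/n\ge n-4$.

Under the uniform distribution, the $n$ variables $b_{i,i+1}$ are independent, and each is a sum of $n-2$ independent signs divided by $\sqrt n$. Their largest square has mean of order $\log n$. Theorem 1 gives the matching upper bound on $E\|\nabla^2g_1\|$.

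Part 1 is Corollary 2. For part 2, note that $g_1$ has $n(n-1)(n-2)(n-3)/2$ monomials of degree four, each with coefficient $\pm2/n$. Index the $N$ variables by $l$. By (4),

$$\operatorname{Var}\Big(a_0\sum_lX_l+a_1g_1\Big)\ge\frac1C\Big\{a_1^2N+\sum_l(a_0+a_1E\partial_lg_1)^2\Big\}.$$

Theorem 1 gives $|E\partial_lg_1|\le C$, so the right side is at least $N(a_0^2+a_1^2)/C$. Thus $\lambda_{\min}(I_N)\ge N/C$, and Corollary 3 applies. □

## References

Adamczak, R., and Latała, R. (2012), "Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1103–1136.

Adamczak, R., and Wolff, P. (2015), "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probability Theory and Related Fields*, 162, 531–586.

Aden-Ali, I. (2025), "On the injective norm of sums of random tensors and the moments of Gaussian chaoses," arXiv:2503.10580.

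Adhikari, A., Brennecke, C., Xu, C., and Yau, H.-T. (2022), "Spectral gap estimates for mixed $p$-spin models at high temperature," arXiv preprint.

Aida, S., and Stroock, D. (1994), "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Mathematical Research Letters*, 1, 75–86.

Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. (2023), "Universality of spectral independence with applications to fast mixing in spin glasses," arXiv:2307.10466.

Bhamidi, S., Bresler, G., and Sly, A. (2011), "Mixing time of exponential random graphs," *Annals of Applied Probability*, 21, 2146–2170.

Blei, R. C. (1979), "Multidimensional extensions of the Grothendieck inequality and applications," *Arkiv för Matematik*, 17, 51–68.

Chatterjee, S. (2009), "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probability Theory and Related Fields*, 143, 1–40.

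Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011), *Normal Approximation by Stein's Method*, Heidelberg: Springer.

Conlon, D., and Zhao, Y. (2017), "Quasirandom Cayley graphs," *Discrete Analysis*, arXiv:1603.03025.

Diaconis, P., and Saloff-Coste, L. (1996), "Logarithmic Sobolev inequalities for finite Markov chains," *Annals of Applied Probability*, 6, 695–750.

Eldan, R., Koehler, F., and Zeitouni, O. (2022), "A spectral condition for spectral gap: fast mixing in high-temperature Ising models," *Probability Theory and Related Fields*, 182, 1035–1051.

Hitczenko, P. (1993), "Domination inequality for martingale transforms of a Rademacher sequence," *Israel Journal of Mathematics*, 84, 161–178.

Holley, R., and Stroock, D. (1987), "Logarithmic Sobolev inequalities and stochastic Ising models," *Journal of Statistical Physics*, 46, 1159–1194.

Kaplan, A., Nordman, D. J., and Vardeman, S. B. (2020), "On the S-instability and degeneracy of discrete deep learning models," *Information and Inference*, 9, 627–655.

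Levin, D. A., and Peres, Y. (2017), *Markov Chains and Mixing Times*, 2nd ed., Providence: American Mathematical Society.

Meller, R. (2026), "Moment estimates for chaoses with regular moment growth," arXiv:2610.05829.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge: Cambridge University Press.

Rothaus, O. S. (1985), "Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities," *Journal of Functional Analysis*, 64, 296–313.

Rothaus, O. S. (1986), "Hypercontractivity and the Bakry–Emery criterion for compact Lie groups," *Journal of Functional Analysis*, 65, 358–367.

Ruelle, D. (1969), *Statistical Mechanics: Rigorous Results*, New York: Benjamin.

Sambale, H., and Sinulis, A. (2020), "Logarithmic Sobolev inequalities for finite spin systems and applications," *Bernoulli*, 26, 1863–1890.

Schweinberger, M. (2011), "Instability, sensitivity, and degeneracy of discrete exponential families," *Journal of the American Statistical Association*, 106, 1361–1370.

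Schweinberger, M., and Stewart, J. (2020), "Concentration and consistency results for canonical and curved exponential-family models of random graphs," *Annals of Statistics*, 48, 374–396.

Shalizi, C. R., and Rinaldo, A. (2013), "Consistency under sampling of exponential random graph models," *Annals of Statistics*, 41, 508–535.

Tonge, A. (1978), "The von Neumann inequality for polynomials in several Hilbert–Schmidt operators," *Journal of the London Mathematical Society*, 18, 519–526.

Wang, S. (2026), "Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$," arXiv:2608.22159.
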